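# A Short Averaging Proof of Strong Convergence of a Hybrid Extragradient Method for a System of Variational Inequalities, a Mixed Equilibrium Problem, and a Hierarchical Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of both strong convergence theorems of Bnouhachem and Hamdi for their hybrid extragradient method in a real Hilbert space. Their assumptions on the mappings, including the existence of a common solution, are unchanged. We require that $\alpha_n$ decrease strictly to zero with divergent sum, that $\beta_n/\alpha_n$ have a finite limit, and that the step sizes stay in compact subsets of their admissible intervals. The last requirement corrects a misprinted hypothesis. The proof averages a single one-step inequality. It does not estimate differences of consecutive iterates, and it needs no condition on the variation of $\beta_n$ or of the step sizes.

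## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $\operatorname{Fix}(T)$ is the fixed point set of a mapping $T$. Given $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, the system of variational inequalities studied by Ceng et al. [2] asks for $(x^*,y^*)\in C\times C$ with

$$
\begin{aligned}
\langle \mu_1B_1y^*+x^*-y^*,\,x-x^*\rangle&\ge0,\\
\langle \mu_2B_2x^*+y^*-x^*,\,x-y^*\rangle&\ge0,
\end{aligned}\qquad\forall x\in C. \tag{1}
$$

The second inequality determines $y^*$ from $x^*$, so we identify the solution set with the set $S^*$ of its first coordinates.

Given $F:C\times C\to\mathbb R$ and $D:C\to H$, the mixed equilibrium problem [3] asks for $x\in C$ with

$$F(x,y)+\langle Dx,y-x\rangle\ge0,\qquad\forall y\in C. \tag{2}$$

We write $\operatorname{MEP}(F)$ for its solution set.

**Definition 1.** A mapping $T:C\to H$ is called

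(a) *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $0\le\rho<1$;

(b) *$\eta$-inverse strongly monotone*, where $\eta>0$, if $\langle Tx-Ty,x-y\rangle\ge\eta\|Tx-Ty\|^2$ for all $x,y\in C$;

(c) a *$k$-strict pseudocontraction*, where $0\le k<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$ for all $x,y\in C$.

A hierarchical fixed point problem is a variational inequality for $I-S$, with $S$ nonexpansive, posed on a fixed point set. In connection with it, Yao et al. [4] studied the scheme

$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=P_C[\alpha_nf(x_n)+(1-\alpha_n)Ty_n], \tag{3}$$

where $f$ is a contraction and $T$ is nonexpansive. Gu et al. [5] treated countably many nonexpansive mappings by means of

$$y_n=P_C[\beta_nSx_n+(1-\beta_n)x_n],\qquad x_{n+1}=P_C\Big[\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)T_iy_n\Big]. \tag{4}$$

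Bnouhachem and Hamdi [1] added steps for (1) and (2) and allowed strict pseudocontractions. Their main results assert strong convergence when $\beta_n/\alpha_n\to0$ [1, Theorem 14] and when $\beta_n/\alpha_n\to\tau\in(0,\infty)$ [1, Theorem 15].

Their argument follows a pattern familiar from Wittmann [6]. One proves $\|x_{n+1}-x_n\|\to0$ by comparing consecutive steps, deduces that each residual vanishes, and identifies the weak cluster points of $\{x_n\}$. For $\tau>0$, a second argument is built on the finer estimate $\|x_{n+1}-x_n\|/\beta_n\to0$.

There are known ways to shorten proofs of this kind. Saejung and Wongchan [7] gave a short proof for the method of [2]. More generally, one can combine the convergence theorem of Aoyama et al. [8] with Suzuki's comparison technique [9], as in [10]. This moves the comparison of consecutive steps into the quoted theorem, which requires operators of summable variation. For strongly nonexpansive sequences, a subsequence argument avoids that requirement [11]; see also [12] for $W$-mappings. Strong nonexpansiveness is not available here, since $T_i=-I$ is admissible.

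In this paper we instead unroll the basic recursive inequality. This bounds $\|x_N-p\|^2$, where $p$ is the expected limit, by an affine function of a *weighted mean* $\bar x_N$ of the iterates, up to a vanishing error. It is therefore enough to locate the weak cluster points of $\{\bar x_N\}$. That is easier, because the means asymptotically ignore a shift of the index. One short computation then handles (1), (2), and all the fixed point constraints, and the cases $\tau=0$ and $\tau>0$ need not be separated.

The computation comes from the nonlinear ergodic theory of Baillon [13] and Brézis and Browder [14]. Shioji and Takahashi [15] used Banach limits for Halpern's iteration, but together with $\|x_{n+1}-x_n\|\to0$. Our contribution is to use the means generated by the recursion itself, which makes that step unnecessary. Apart from textbook facts, the only result used without proof is the existence theorem of Blum and Oettli, which is needed to define the algorithm.

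## 2. Preliminaries

We keep the following assumptions of [1] throughout. The mappings $D,B_1,B_2:C\to H$ are inverse strongly monotone with constants $\eta,\theta_1,\theta_2$, and $0<\mu_j<2\theta_j$. The mapping $S:C\to H$ is nonexpansive and $f:C\to H$ is a $\rho$-contraction. Each $T_i:C\to C$, $i\ge1$, is a $k_i$-strict pseudocontraction, and $V_i=k_iI+(1-k_i)T_i$. For all $x,y,z\in C$, the bifunction $F$ satisfies:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Finally,
$$\Omega:=S^*\cap\operatorname{MEP}(F)\cap\bigcap_{i\ge1}\operatorname{Fix}(T_i)\ne\emptyset .$$

Lemmas 2–4 contain standard facts (compare [2, 17, 18]), which we prove for completeness. Recall that, for $h\in C$,

$$h=P_C[g]\iff\langle g-h,h-p\rangle\ge0\quad\forall p\in C. \tag{5}$$

**Lemma 2.** *Let $h=P_C[e+\sum_jt_jg_j]$, where $e,g_j\in H$ and the finitely many numbers $t_j\ge0$ have sum $1$. Then, for $p\in C$,*
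$$\|h-p\|^2\le\sum_jt_j\big(\|g_j-p\|^2-\|g_j-h\|^2\big)+2\langle e,h-p\rangle .$$

*Proof.* The right side minus the left side equals $2\langle e+\sum_jt_jg_j-h,\,h-p\rangle$. Apply (5). □

The theorem of Blum and Oettli [16] (see also [17]) states that, under (A1)–(A4), for each $g\in H$ and $r>0$ there is $u\in C$ with $F(u,y)+r^{-1}\langle y-u,u-g\rangle\ge0$ for all $y\in C$. Taking $g=x-rDx$ with $x\in C$, we obtain a solution $u\in C$ of

$$F(u,y)+\langle Dx,y-u\rangle+\frac1r\langle y-u,u-x\rangle\ge0,\qquad\forall y\in C. \tag{6}$$

**Lemma 3.** *The solution $u=:J_rx$ of (6) is unique, and $\operatorname{Fix}(J_r)=\operatorname{MEP}(F)$. For $x,x'\in C$ and $0<s\le r<2\eta$,*

$$\|J_sx-J_rx\|\le\|x-J_rx\|, \tag{7}$$

$$\|J_rx-J_rx'\|^2\le\|x-x'\|^2-\Big(1-\frac r{2\eta}\Big)\|(x-J_rx)-(x'-J_rx')\|^2. \tag{8}$$

*Proof.* Let $u$ and $u'$ solve (6) for the data $(x,r)$ and $(x',s)$. Test each inequality with the other solution and add. By (A2),

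$$\Big\langle\frac{x-u}r-\frac{x'-u'}s,\,u-u'\Big\rangle\ge\langle Dx-Dx',u-u'\rangle. \tag{9}$$

For $x'=x$ this reads $\|u-u'\|^2\le(s/r-1)\langle x-u,u-u'\rangle$, which gives uniqueness and (7). Putting $u=x$ in (6) identifies the fixed points.

For $s=r$, set $e=(x-u)-(x'-u')$ and $d=Dx-Dx'$. Then (9) gives
$$\langle e,u-u'\rangle\ge r\langle d,x-x'-e\rangle\ge r\big(\eta\|d\|^2-\|d\|\|e\|\big)\ge-\frac r{4\eta}\|e\|^2 .$$
Expanding $\|x-x'\|^2=\|(u-u')+e\|^2$ yields (8). □

**Lemma 4.** *Put $G_j=P_C(I-\mu_jB_j)$ and $Q=G_1G_2$. Then $Q$ and all $V_i$ are nonexpansive, $\operatorname{Fix}(Q)=S^*$, $\operatorname{Fix}(V_i)=\operatorname{Fix}(T_i)$, and $\Omega$ is closed and convex. Moreover, there is $c>0$ such that*

$$\|Qx-p\|^2\le\|x-p\|^2-c\|x-Qx\|^2,\qquad x\in C,\ p\in S^*. \tag{10}$$

*Proof.* By (5), system (1) says that $x^*=G_1y^*$ and $y^*=G_2x^*$. Hence $\operatorname{Fix}(Q)=S^*$.

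The mapping $G_j$ is the mapping $J_{\mu_j}$ for the data $F=0$, $D=B_j$. By (8) it is nonexpansive, and so is $Q$. Apply (8) to $G_2$ at $x,p$ and to $G_1$ at $G_2x,G_2p$. The two vectors whose squared norms are subtracted have sum $x-Qx$. Since $\|e_1+e_2\|^2\le2\|e_1\|^2+2\|e_2\|^2$, we get (10) with $c=\frac12\min_j(1-\mu_j/(2\theta_j))$.

Clearly $\operatorname{Fix}(V_i)=\operatorname{Fix}(T_i)$. With $g=x-y$ and $h=T_ix-T_iy$, Definition 1(c) gives
$$\|V_ix-V_iy\|^2=k_i\|g\|^2+(1-k_i)\big(\|h\|^2-k_i\|g-h\|^2\big)\le\|g\|^2 .$$

Finally, for nonexpansive $R:C\to C$, a point $x\in C$ is fixed if and only if $\|x-Rq\|^2\le\|x-q\|^2$ for all $q\in C$ (for sufficiency take $q=x$). These inequalities are affine in $x$. Thus $\operatorname{Fix}(R)$ is closed and convex, and so is $\Omega$. □

We now introduce the means. Let $\{\gamma_n\}\subset(0,1)$ decrease to $0$, with $\sum\gamma_n=\infty$. For a sequence $\{\xi_n\}$ in $\mathbb R$ or $H$, define

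$$M_1[\xi_n]=\xi_1,\qquad M_{N+1}[\xi_n]=(1-\gamma_N)M_N[\xi_n]+\gamma_N\xi_N. \tag{11}$$

Here $n$ is a dummy index. Each $M_N[\xi_n]$ is a convex combination of $\xi_1,\dots,\xi_N$ whose weights depend only on $\{\gamma_n\}$. Parts (i) and (ii) below are the two halves of the usual recursion lemma [19]. Part (iii) is the kind of shift invariance used in [14].

**Lemma 5.** *Let $\{\xi_n\}$ be a bounded real sequence.*

(i) *If $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\xi_n$ for all $n$, then $s_N\le M_N[\xi_n]+o(1)$.*

(ii) *If $\xi_n\to0$, then $M_N[\xi_n]\to0$.*

(iii) $M_N[\xi_n-\xi_{n+1}]\to0$.

*Proof.* (i) By induction, $s_N-M_N[\xi_n]\le(s_1-\xi_1)\prod_{n<N}(1-\gamma_n)$, and the product tends to $0$.

(ii) For fixed $m$ and $N>m$, the total weight of $\xi_1,\dots,\xi_m$ in $M_N$ is $\prod_{m<n<N}(1-\gamma_n)$, which tends to $0$. Hence $\limsup_N|M_N[\xi_n]|\le\sup_{n>m}|\xi_n|$.

(iii) After adding a constant, we may assume $\xi_n\ge0$. Put $s_N=M_N[\xi_n-\xi_{n+1}]+\gamma_N\xi_N$. Since $\gamma_{N+1}\le\gamma_N$, (11) gives
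$$s_{N+1}\le(1-\gamma_N)s_N+\gamma_N(\gamma_N\xi_N).$$
By (i) and (ii), $\limsup_NM_N[\xi_n-\xi_{n+1}]\le\limsup_Ns_N\le0$. Now apply the same conclusion to $\{-\xi_n\}$. □

## 3. The Method and Its Properties

**Algorithm 6** (see [1]). Choose $x_1\in C$ and, for $n\ge1$, set

$$
\begin{aligned}
u_n&=J_{r_n}x_n,\qquad z_n=Qu_n,\qquad y_n=P_C[\beta_nSx_n+(1-\beta_n)z_n],\\
x_{n+1}&=P_C\Big[\alpha_nf(x_n)+\sum_{i=1}^n\lambda_iV_iy_n\Big],\qquad\lambda_i:=\alpha_{i-1}-\alpha_i .
\end{aligned}\tag{12}
$$

The parameters satisfy:

(a) $1=\alpha_0>\alpha_1>\alpha_2>\cdots$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$;

(b) $\beta_n\in[0,1)$ and $\beta_n/\alpha_n\to\tau\in[0,\infty)$;

(c) $0<\underline r\le r_n\le\overline r<2\eta$ for some constants $\underline r,\overline r$.

Note that $\lambda_i>0$ and $\sum_{i\le n}\lambda_i=1-\alpha_n$. The additional step $n=0$ in [1] merely selects $x_1=P_C[f(x_0)]$.

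**Remark 7.** As printed, [1] requires both $\liminf r_n<\limsup r_n<2\eta$ and $\sum|r_{n-1}-r_n|<\infty$, which no sequence satisfies. The proof there uses $0<\liminf r_n\le\limsup r_n<2\eta$; see the text before its (43) and after its (52). For $\{r_n\}\subset(0,2\eta)$ this is exactly (c).

The lower bound cannot simply be omitted. Take $H=C=\mathbb R$, $F=0$, $B_j=0$, $D=S=T_i=I$, $f\equiv1$, $r_n=\alpha_n$, and $x_1=1$. Then $\Omega=\{0\}$, whereas $x_{n+1}\ge\alpha_n+(1-\alpha_n)^2x_n\ge\frac12$ by induction.

From now on the means (11) are formed with $\gamma_n=(1-\rho)\alpha_n$, and we put $\bar x_N=M_N[x_n]\in C$.

**Lemma 8.** *The sequences in (12) are bounded. For $p\in\Omega$, put $a_n=\|x_n-p\|^2$ and*

$$
\begin{aligned}
b_n&=\langle f(p)-p,x_{n+1}-p\rangle+(1-\alpha_n)\frac{\beta_n}{\alpha_n}\langle Sp-p,y_n-p\rangle,\\
d_n&=\|x_n-u_n\|^2+\|u_n-z_n\|^2+\sum_{i=1}^n\lambda_i\|V_iy_n-x_{n+1}\|^2 .
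\end{aligned}
$$

*Then there is $\kappa>0$ such that, for all $n$,*

$$a_{n+1}+\kappa d_n\le(1-\gamma_n)a_n+2\alpha_nb_n. \tag{13}$$

*Proof.* By (8) and (10), with $c_0=\min\{c,1-\overline r/(2\eta)\}\in(0,1)$,

$$\|z_n-p\|^2\le a_n-c_0\big(\|x_n-u_n\|^2+\|u_n-z_n\|^2\big). \tag{14}$$

Thus $\|y_n-p\|\le\|x_n-p\|+\beta_n\|Sp-p\|$, and
$$\|x_{n+1}-p\|\le\alpha_n\|f(x_n)-p\|+(1-\alpha_n)\|y_n-p\|\le(1-\gamma_n)\|x_n-p\|+K\alpha_n,$$
where $K=\|f(p)-p\|+\|Sp-p\|\sup_n(\beta_n/\alpha_n)$. By induction, $\|x_n-p\|\le\max\{\|x_1-p\|,K/(1-\rho)\}$. Hence all four sequences are bounded.

Apply Lemma 2 to $y_n$, with $e=\beta_n(Sp-p)$ and the points $Sx_n-Sp+p$ and $z_n$:

$$\|y_n-p\|^2\le\beta_na_n+(1-\beta_n)\|z_n-p\|^2+2\beta_n\langle Sp-p,y_n-p\rangle. \tag{15}$$

Apply it to $x_{n+1}$, with $e=\alpha_n(f(p)-p)$ and the points $f(x_n)-f(p)+p,\ V_1y_n,\dots,V_ny_n$. Since $\rho^2\le\rho$,

$$
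\begin{aligned}
a_{n+1}\le{}&\rho\alpha_na_n+(1-\alpha_n)\|y_n-p\|^2-\sum_{i=1}^n\lambda_i\|V_iy_n-x_{n+1}\|^2\\
&+2\alpha_n\langle f(p)-p,x_{n+1}-p\rangle .
\end{aligned}\tag{16}
$$

Substituting (14) and (15) into (16) gives (13) with $\kappa=c_0\inf_n(1-\alpha_n)(1-\beta_n)>0$. □

**Lemma 9.** *Every weak cluster point $w$ of $\{\bar x_N\}$ belongs to $\Omega$.*

*Proof.* Write $g_n\sim h_n$ if $M_N[\|g_n-h_n\|]\to0$. This is an equivalence relation, and Lipschitz mappings preserve it. By the Cauchy–Schwarz inequality, it holds whenever $M_N[\|g_n-h_n\|^2]\to0$.

By (13), $0\le\kappa d_n\le a_n-a_{n+1}+2\alpha_nb_n$, where $\alpha_nb_n\to0$. Lemma 5(ii) and (iii) therefore give $M_N[d_n]\to0$. Also $\|y_n-z_n\|\le\beta_n\|Sx_n-z_n\|\to0$. Hence
$$x_n\sim u_n\sim z_n\sim y_n,\qquad V_iy_n\sim x_{n+1}\quad\text{for each fixed }i,$$
the finitely many terms with $n<i$ being irrelevant by Lemma 5(ii). Since $\|J_{\underline r}x_n-u_n\|\le\|x_n-u_n\|$ by (7), and $Qu_n=z_n$, it follows that

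$$J_{\underline r}x_n\sim x_n,\qquad Qx_n\sim x_n,\qquad V_ix_n\sim x_{n+1}. \tag{17}$$

We have $w\in C$, because $C$ is weakly closed. Let $R$ be any of the nonexpansive mappings $J_{\underline r},Q,V_1,V_2,\dots$. The function $\|\cdot-Rw\|^2$ is Lipschitz on bounded sets. So (17), together with Lemma 5(iii) when $R=V_i$, gives
$$M_N\big[\|x_n-Rw\|^2\big]=M_N\big[\|Rx_n-Rw\|^2\big]+o(1)\le M_N\big[\|x_n-w\|^2\big]+o(1).$$
Expanding the left side about $w$, we obtain
$$\|w-Rw\|^2+2\langle\bar x_N-w,\,w-Rw\rangle\le o(1).$$
Along a subsequence with $\bar x_N\rightharpoonup w$, this yields $Rw=w$. By Lemmas 3 and 4, $w\in\Omega$. □

**Theorem 10.** *Under the assumptions of Section 2 and conditions (a)–(c), the sequence $\{x_n\}$ of Algorithm 6 converges strongly to the unique $p\in\Omega$ satisfying*

$$\langle(I-f)p+\tau(I-S)p,\,x-p\rangle\ge0,\qquad\forall x\in\Omega. \tag{18}$$

*Proof.* By (5) applied to $\Omega$, inequality (18) says that $p$ is a fixed point of $P_\Omega\circ\frac{f+\tau S}{1+\tau}$. This is a contraction of $\Omega$ with constant $(\rho+\tau)/(1+\tau)$, so $p$ exists and is unique.

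Use this $p$ in Lemma 8, and put $v=f(p)-p+\tau(Sp-p)$. In $M_N[b_n]$, at the cost of an error $o(1)$, we may replace $(1-\alpha_n)\beta_n/\alpha_n$ by $\tau$, then $x_{n+1}$ by $x_n$, and then $y_n$ by $x_n$. These steps use Lemma 5(ii), Lemma 5(iii), and $y_n\sim x_n$, respectively. Thus $M_N[b_n]=\langle v,\bar x_N-p\rangle+o(1)$. Now (13) and Lemma 5(i) give

$$\|x_N-p\|^2\le\frac2{1-\rho}\langle v,\bar x_N-p\rangle+o(1). \tag{19}$$

Since $\{\bar x_N\}$ is bounded, $\limsup_N\langle v,\bar x_N-p\rangle=\langle v,w-p\rangle$ for some weak cluster point $w$. By Lemma 9 and (18), this number is nonpositive. Hence $x_N\to p$. □

**Remark 11.** With the misprint corrected as in Remark 7, Theorem 10 contains both theorems of [1].

For $\tau=0$, (18) says that $p=P_\Omega f(p)$. This is [1, Theorem 14], without the hypotheses $\sum|\beta_{n-1}-\beta_n|<\infty$ and $\sum|r_{n-1}-r_n|<\infty$.

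For $\tau>0$, dividing (18) by $\tau$ gives the variational inequality of [1, Theorem 15]. The scheme in that theorem omits the projection in $y_n$. Since the $V_i$ are defined on $C$, that scheme presupposes $y_n\in C$, and it then coincides with (12). The two summability hypotheses and conditions (d) and (e) of that theorem are therefore unnecessary. The argument in [1] also invokes, after its (104), a bound on $(1-\beta_n)/\beta_n$, which cannot hold because $\beta_n\to0$. The proof above closes this gap.

## 4. Applications

We record what Theorem 10 gives for the schemes of Gu et al. [5] and Yao et al. [4]. As before, $f:C\to H$ is a contraction and $S:C\to H$ is nonexpansive.

**Corollary 12.** *Let $T_i:C\to C$ be nonexpansive with $\Omega=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$, and assume (a) and (b). For every $x_1\in C$, the sequence (4) converges strongly to the unique solution $p\in\Omega$ of (18).*

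*Proof.* In Theorem 10 take $F=0$, $D=B_1=B_2=0$, $k_i=0$, and $r_n=\eta=1$. Then $z_n=u_n=x_n$ and $S^*=\operatorname{MEP}(F)=C$. □

**Corollary 13.** *Let $T:C\to C$ be nonexpansive with $\Omega=\operatorname{Fix}(T)\ne\emptyset$, let $S(C)\subset C$, and assume (a) and (b). For every $x_1\in C$, the sequence (3) converges strongly to the unique solution $p\in\Omega$ of (18).*

*Proof.* Take $T_i=T$ for all $i$ in Corollary 12. □

## 5. Conclusions

Under conditions (a)–(c), both convergence theorems of [1] follow from using inequality (13) twice. Averaging it shows that all residuals vanish in the mean, which places the weak cluster points of $\{\bar x_N\}$ in $\Omega$. Unrolling it gives (19), which turns that information into strong convergence of $\{x_n\}$. Consecutive steps are never compared, so the hypotheses that served that comparison can be dropped.
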